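# Clock Synchronization Determines the Minimax Regret of Distributed Online Exp-Concave Optimization With One Gradient per Round

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We determine when logarithmic regret is possible for Lipschitz exp-concave losses over a time-varying directed network with bounded delays and no common clock. The network is any strongly connected digraph whose links recur at bounded intervals. What the agents know about the delays defines an integer $U$, the largest clock offset that they cannot detect. Suppose that each agent evaluates one gradient per round and that the adversary sees the evaluation point, which is no restriction for deterministic algorithms. We prove that the minimax individual regret is $O(\log T)$ if $U=0$ and $\Theta(T^{1/3})$ otherwise. More precisely, for $n$ agents, dimension $d$, diameter $D$, gradient bound $L$, exp-concavity $\alpha\le 1/(LD)$, $U\ge1$ and large $T$, it equals $n(U^2L^2D^2dT/\alpha)^{1/3}$ up to absolute constants. A distributed Newton step algorithm attains this rate. The lower bound holds even with reliable links, constant delays and time-stamped messages of unlimited size. A second gradient evaluation per round restores logarithmic regret for every $U$. With one evaluation, $U\ge1$ and $\nu$-Hölder gradients, the minimax exponent of $T$ is $(1-\nu)/(3+\nu)$.

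**INDEX TERMS** Distributed online optimization, online Newton step, exp-concave losses, time-varying directed networks, clock synchronization, minimax regret.

## I. INTRODUCTION

Exp-concave losses occur in regression and portfolio selection. They need not be strongly convex, yet the online Newton step (ONS) learns them with regret $O(d\log T)$ from gradients alone [1]. In the distributed problem each agent observes its own loss, and every agent's decisions should perform well on the sum of all the losses. One would like to know which networks preserve the logarithmic rate.

For convex and strongly convex losses, Yan et al. [2] obtained the centralized rates in $T$ on fixed networks. Akbari et al. [3] treated time-varying digraphs by push-sum. Wan et al. [4] found the nearly optimal dependence on the spectral gap of an undirected network.

For exp-concave losses, Chu [5] proposed a distributed ONS on fixed undirected graphs. Wu and Tian [6], motivated by packet loss and communication delay, sought logarithmic regret on time-varying unbalanced digraphs with unknown out-degrees. Their question is our starting point. We do not use their theorem, since their algorithm can have linear regret (Example 3). The strongest result known to us is that of Qiu, Zhang and Wan [7]. On a fixed undirected network with spectral gap $\rho$, they obtain regret $O(nd\rho^{-1/2}\log^2T)$, and they prove a lower bound $\Omega(nd\rho^{-1/2}\log(T/n))$ on cycles.

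All these algorithms assume a shared round counter. When delays are uncertain, the agents may be unable to construct one. Existing results suggest that this should matter little. Bounded feedback delays preserve logarithmic regret for a single exp-concave learner [8], and $\sqrt T$ regret for decentralized convex learning [9]. Asynchronous agents without a global counter also keep the usual convex and strongly convex rates when each loss is charged only to the active agent [10], [11].

We show that for distributed exp-concave optimization the shared counter decides the rate. Our model allows an arbitrary finite set of possible delay vectors, and its parameter $U$ is, within a factor of two, the best precision to which clocks can be synchronized. There are three contributions.

1. With one gradient per round and an adaptive adversary, logarithmic regret is possible if and only if $U=0$. Otherwise the minimax regret is $\Theta(T^{1/3})$. For $\alpha LD\le1$ and large $T$ we determine it up to absolute constants on every network of the model (Theorem 4). Latency, unbalancedness and the frequency of the links do not otherwise enter the leading term.
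2. Two gradients per round give logarithmic regret for every $U$. Against an oblivious adversary, one gradient at a randomized point suffices in expectation (Theorem 2).
3. For one gradient per round, an adaptive adversary, $U\ge1$ and $\nu$-Hölder gradients, the minimax regret is $T^{(1-\nu)/(3+\nu)}$ up to a logarithmic factor (Theorem 4).

Several tools come from earlier work. Shifting executions in time is the classical method of clock synchronization theory [12], [13], and the resulting obstacle to simultaneous action is studied in [14]. Simchowitz [15] found the exponent $1/3$ for a single exp-concave learner that is explicitly charged for movement, and matched it by a heavily regularized ONS. Our objective has no such charge. We show that an adversary can impose one through a term invisible at the queried point, in the manner of a resisting oracle [16]. Random signs held constant on blocks are standard in lower bounds for movement costs. Our algorithm uses blocking and delayed Newton updates as in [7], [8], and the gradient normalization of Bai et al. [17].

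Section II gives the model. Section III presents the algorithm and proves the upper and lower bounds. Section IV works out examples, and Section V concludes.

## II. PRELIMINARIES

### A. NOTATION

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$ for $A\succeq0$, and $z_+=\max\{z,0\}$. For $H\succ0$, $\Pi^H_{\mathcal Y}$ is the projection onto a closed convex set $\mathcal Y$ in the norm $\|\cdot\|_H$. It is nonexpansive in that norm. The Euclidean projection is $\Pi_{\mathcal Y}$.

### B. DISTRIBUTED ONLINE CONVEX OPTIMIZATION PROBLEM

The agents are $V=\{1,\dots,n\}$ with $n\ge2$, and rounds are indexed by the integers. Agent $i$ is switched on in a round $s_i\le1$. Its clock shows $t-s_i$ in round $t$, and it is not told $s_i$. In each round $t\ge s_i$, agent $i$

1. reads the messages that arrive;
2. chooses a decision $x_i(t)\in\mathcal X$ and a query point $q_i(t)\in\mathcal X$;
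3. learns the value and gradient of its loss $f_{t,i}$ at $q_i(t)$;
4. broadcasts a message.

We call this a *one-query* algorithm. The query may be the decision, as in [7], or another point, as in [6]. A *two-query* algorithm chooses two query points. Computation and messages are unrestricted, and the agents may share random bits.

Losses are identically zero outside rounds $1,\dots,T$. An *adaptive* adversary may choose $f_{t,i}$ after step 2. An *oblivious* adversary fixes the losses and the behavior of the network in advance. The two are equally powerful against deterministic algorithms.

As in [4] and [7], the regret of agent $j$ is

$$R_j=\sum_{t=1}^T\sum_{i=1}^nf_{t,i}(x_j(t))-\min_{u\in\mathcal X}\sum_{t=1}^T\sum_{i=1}^nf_{t,i}(u).$$

The regret in [6] has $x_i(t)$ in place of $x_j(t)$. That quantity is already logarithmic if every agent runs ONS without communicating.

**Assumption 1:** The set $\mathcal X\subset\mathbb R^d$ is nonempty, compact and convex, with diameter at most $D$.

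**Assumption 2:** Each $f_{t,i}$ is differentiable, with $\|\nabla f_{t,i}\|\le L$ on $\mathcal X$.

**Assumption 3:** Each $e^{-\alpha f_{t,i}}$ is concave on $\mathcal X$, where $\alpha>0$.

Put $\beta=\frac12\min\{\frac1{4LD},\alpha\}$ and $\phi(z)=z-\frac\beta2z^2$. Since $\beta LD\le1/8$, the concave function $\phi$ is increasing on $(-\infty,LD]$ and 2-Lipschitz on $[-LD,LD]$.

**Lemma 1 [1]:** Under Assumptions 1–3, every loss $f$ satisfies $f(x)-f(u)\le\phi(\nabla f(x)^\top(x-u))$ for all $x,u\in\mathcal X$.

### C. COMMUNICATION NETWORK

A message broadcast by $i$ in round $t$ travels over each link $(i,l)$ of a digraph $G(t)=(V,E(t))$. It arrives after a positive integer delay, and is discarded if $l$ is not yet on. The sender is not told $E(t)$ or its own current out-degree.

**Assumption 4:** There are a strongly connected digraph $G=(V,E)$ and an integer $B\ge1$ such that $E(t)\subseteq E$, and every link of $E$ is present at least once in any $B$ consecutive rounds.

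**Assumption 5:** There is a finite nonempty set $\mathcal W\subset\mathbb Z_{\ge1}^E$ such that, however one message is picked on each link, the delays of the picked messages form a vector in $\mathcal W$.

A product of intervals describes delays that vary freely between known bounds. Other sets describe joint knowledge, such as known round-trip times or equal delays in opposite directions. The agents know their identities, $T$, and the data $\mathcal X,D,L,\alpha,G,B,\mathcal W$. The adversary chooses the switch-on rounds, the graphs $G(t)$ and the delays.

**Definition 1:** A vector $\sigma\in\mathbb Z^n$ is a *shift* if there are $\delta,\delta'\in\mathcal W$ with

$$\delta'_{il}=\delta_{il}+\sigma_l-\sigma_i\qquad\text{for all }(i,l)\in E. \tag{1}$$

The *clock uncertainty* $U$ is the largest value of $\sigma_i-\sigma_l$ over all shifts $\sigma$ and all $i,l\in V$.

Let $\delta_{\max}$ be the largest delay occurring in $\mathcal W$, and put $\Delta=(n-1)(B-1+\delta_{\max})$. Summing (1) along a path gives $U\le\Delta$. To *flood* an item means that every agent holding it includes it in its broadcasts.

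**Lemma 2:** Under Assumptions 4 and 5, the following statements hold.

1. Once all agents are on, an item flooded from round $t$ reaches every agent by round $t+\Delta$.
2. There is a deterministic procedure by which each agent $i$ selects a starting round $\tau_i$, such that $\max_ls_l\le\tau_i\le1+5\Delta$ and $|\tau_i-\tau_j|\le U$ for all $i,j$.

*Proof:* An item crosses any link within $B-1+\delta_{\max}$ rounds, which gives statement 1.

For statement 2, let messages carry the sender's clock reading. On each link $(i,l)$, the receiver subtracts the first stamp it receives from its own reading and floods the result. This number is $\mu_{il}=\delta_{il}+s_i-s_l$, where $\delta\in\mathcal W$. Agent 1 has all these numbers in a round $t_1$ with $\max_ls_l\le t_1\le1+2\Delta$.

Agent 1 then picks $\hat s\in\mathbb Z^n$ such that $(\mu_{il}-\hat s_i+\hat s_l)_{(i,l)\in E}\in\mathcal W$. Such a vector exists, since $s$ is one. By (1), $\sigma=\hat s-s$ is a shift. After adding $\hat s_i$, the clock of agent $i$ shows $t+\sigma_i$.

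Agent 1 floods $\hat s$ and a starting time, equal to its present corrected reading plus $2\Delta$. The corrected clock of agent $i$ shows that time in round $\tau_i=t_1+2\Delta+\sigma_1-\sigma_i$. This lies in $[t_1+\Delta,t_1+3\Delta]$, so the announcement arrives in time. ∎

## III. MAIN RESULTS

### A. DISTRIBUTED ONLINE NEWTON STEP ALGORITHM WITH LOCAL CLOCKS

Let $M=4\Delta$. Block $b\ge1$ of agent $i$ consists of the $M$ rounds beginning at $\tau_i+(b-1)M$. All agents compute the same points $x_1,x_2,\dots$, and each plays $x_b$ during its own block $b$.

**Algorithm 1** (agent $i$)

> **Input:** $\lambda\ge\beta L^2$, a common point $x_1\in\mathcal X$, and a set $\mathcal Y$.
>
> Set $H_0=\lambda I$ and $y_1=y_2=x_0=x_2=x_1$. Play $x_1$ until round $\tau_i$.
>
> **For** $b=1,2,\dots$: play $x_b$ throughout block $b$, and flood a summary of the gradients observed in that block, starting in its last round.
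>
> **When** all summaries of blocks $1,\dots,b$ have arrived, form $v_b$ and $A_b$, and compute
> $$H_b=H_{b-1}+\tfrac\beta2A_b,\qquad y_{b+2}=\Pi_{\mathcal Y}^{H_b}(y_{b+1}-H_b^{-1}v_b), \tag{2}$$
> and $x_{b+2}=\Pi_{\mathcal X}(y_{b+2})$.

Since $U+\Delta\le M/2$, Lemma 2 shows that every agent knows $x_{b+1}$ before the second half of its block $b$. We use two versions of the algorithm.

*Vector version.* Take $\mathcal Y=\mathbb R^d$. Each agent queries its decision, and its summary is its mean gradient over the block. Let $g_b$ be the mean of the $n$ summaries. Let $e_b$ be the unit vector along $y_b-x_b$, or zero if $y_b=x_b$. Following [17], put

$$\tilde g_b=g_b+(-g_b^\top e_b)_+e_b,\qquad v_b=\frac{LD\,\tilde g_b}{LD+\tilde g_b^\top(y_b-x_b)},\qquad A_b=v_bv_b^\top .$$

By [17, Lemma 1], $\|v_b\|\le\|g_b\|$ and

$$g_b^\top(x_b-u)\le v_b^\top(y_b-u)\le LD\qquad(u\in\mathcal X). \tag{3}$$

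To verify this, note that $\|\tilde g_b\|\le\|g_b\|$, $\tilde g_b^\top e_b\ge0$ and $e_b^\top(x_b-u)\ge0$. Hence $g_b^\top(x_b-u)\le\tilde g_b^\top(x_b-u)\le LD$, and $v_b^\top(y_b-u)$ is a convex combination of the last two numbers.

*Matrix version.* Take $\mathcal Y=\mathcal X$, so that $x_b=y_b$. A summary consists of the means of $g$ and $gg^\top$ over the gradients $g$ observed in the block. Their averages over the agents are $v_b$ and $A_b$. In a round of block $b$, the *adjacent point* $x'$ is $x_{b-1}$ during the first half and $x_{b+1}$ during the second. We consider three query rules:

- (a) query both $x_b$ and $x'$;
- (b) query one of them, chosen by an independent fair coin;
- (c) query $x_b$ only.

**Remark 1:** An agent may stop forwarding the summaries of block $b$ when it starts block $b+2$. After start-up, a message of the vector version therefore contains $O(nd)$ numbers. No out-degrees are used.

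### B. CONVERGENCE OF THE ALGORITHM

**Lemma 3:** Consider (2) with $\mathcal Y$ closed and convex, $y_1=y_2\in\mathcal Y$, and $H_0=\lambda I$ with $\lambda\ge\beta L^2$. Suppose that $v_bv_b^\top\preceq A_b$, that $\operatorname{tr}A_b\le L^2$, and that at most $N$ of the $A_b$ are nonzero. Put $p_0=0$, $p_b=y_{b+1}-y_b$ and $\Omega=\frac{2d}\beta\log(1+N)$. Then, for every $u\in\mathcal Y$,

$$\sum_b\Big(v_b^\top(y_b-u)-\tfrac\beta2\|y_b-u\|_{A_b}^2\Big)\le\tfrac\lambda2\|y_1-u\|^2+3\Omega, \tag{4}$$

$$\sum_b\big(\|p_{b-1}\|_{A_b}+\|p_b\|_{A_b}\big)\le3\Omega,\qquad\sum_b\|p_b\|^2\le\frac\Omega\lambda. \tag{5}$$

If $\mathcal Y=\mathbb R^d$ and $A_b=v_bv_b^\top$, then also

$$\sum_b\|p_b\|^2\le\frac{2d}{\beta\lambda}. \tag{6}$$

*Proof:* Let $\omega_b=\operatorname{tr}(H_b^{-1}A_b)$, with $\omega_b=0$ for $b\le0$. We have

$$\tfrac\beta2\omega_b=\operatorname{tr}(I-H_b^{-1}H_{b-1})\le\log\frac{\det H_b}{\det H_{b-1}}$$

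and $H_b\preceq\lambda(1+N)I$. Hence $\sum_b\omega_b\le\Omega$. Moreover, $\omega_b\le1/\beta$, $A_b\preceq\omega_bH_b$ and $H_b\preceq\frac32H_{b-1}$.

Nonexpansiveness gives $\|p_{b+1}\|_{H_b}^2\le v_b^\top H_b^{-1}v_b\le\omega_b$. This proves the second part of (5), and it also gives

$$\|p_b\|_{A_b}^2\le\tfrac32\omega_b\omega_{b-1},\qquad\|p_{b-1}\|_{A_b}^2\le\tfrac94\omega_b\omega_{b-2}.$$

By the Cauchy–Schwarz inequality and $\omega_b\le1/\beta$,

$$\sum_b\|p_b\|_{A_b}\le\tfrac54\Omega,\qquad\sum_b\|p_{b-1}\|_{A_b}\le\tfrac32\Omega,\qquad\tfrac\beta2\sum_b\|p_b\|_{A_b}^2\le\tfrac34\Omega. \tag{7}$$

The first part of (5) follows.

Next, nonexpansiveness and (2) give

$$\|y_{b+2}-u\|_{H_b}^2\le\|y_{b+1}-u\|_{H_{b-1}}^2+\tfrac\beta2\|y_{b+1}-u\|_{A_b}^2-2v_b^\top(y_{b+1}-u)+\omega_b.$$

Summing over $b$, we obtain

$$\sum_b\Big(v_b^\top(y_{b+1}-u)-\tfrac\beta4\|y_{b+1}-u\|_{A_b}^2\Big)\le\tfrac\lambda2\|y_1-u\|^2+\tfrac12\Omega.$$

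Inequality (4) now follows from (7), because $|v_b^\top p_b|\le\|p_b\|_{A_b}$ and $\|y_b-u\|_{A_b}^2\ge\frac12\|y_{b+1}-u\|_{A_b}^2-\|p_b\|_{A_b}^2$.

In the last case $p_{b+1}=-H_b^{-1}v_b$. The Sherman–Morrison formula gives

$$H_{b-1}^{-1}-H_b^{-1}=\frac{\frac\beta2p_{b+1}p_{b+1}^\top}{1-\frac\beta2\omega_b}\succeq\tfrac\beta2p_{b+1}p_{b+1}^\top.$$

Taking traces and summing proves (6). ∎

We record three consequences of Lemma 2, for $T\ge M$. First, the number $N$ of indices $b$ for which some agent's block $b$ meets $[1,T]$ satisfies

$$N\le T/M+3\le4T/M\le T.$$

For all other indices $v_b=0$, $A_b=0$ and $p_{b+1}=0$. Second, the losses $f_{t,i}$ with $t<\tau_i$ contribute at most $5n\Delta LD$ to any agent's regret. Third, two agents disagree for at most $U$ rounds at each change of block, so

$$\sum_{t=1}^T\|x_j(t)-x_i(t)\|^\gamma\le U\sum_b\|x_{b+1}-x_b\|^\gamma\le U\sum_b\|p_b\|^\gamma\qquad(\gamma\ge1). \tag{8}$$

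**Theorem 1:** Let Assumptions 1–5 hold and let $T\ge4\Delta$. Put $\Lambda=(U^2L^2D^2dT/\beta)^{1/3}$ and $\lambda=\beta L^2+2\Lambda/(MD^2)$. The vector version is a deterministic one-query algorithm, and for every agent $j$,

$$R_j\le3n\Lambda+\frac{25n\Delta d}\beta\log(1+T).$$

*Proof:* Fix $u\in\mathcal X$. If $t$ lies in block $b$ of agent $i$, then Lemma 1 gives

$$f_{t,i}(x_j(t))-f_{t,i}(u)\le\phi\big(\nabla f_{t,i}(x_b)^\top(x_b-u)\big)+L\|x_j(t)-x_i(t)\|.$$

By concavity of $\phi$ and (3), the sum of the first terms over the $nM$ pairs $(t,i)$ of block $b$ is at most $nM\phi(v_b^\top(y_b-u))$. Using (4), (6), (8) and the Cauchy–Schwarz inequality, we get

$$R_j\le5n\Delta LD+nM\big(\tfrac\lambda2D^2+3\Omega\big)+nLU\sqrt{\frac{2Nd}{\beta\lambda}}.$$

The last term vanishes if $U=0$. Otherwise it is at most $nLU\sqrt{4TdD^2/(\beta\Lambda)}=2n\Lambda$. Also, $nM\lambda D^2/2\le n\Lambda+n\Delta LD/4$ and $3M\Omega\le24\Delta d\beta^{-1}\log(1+T)$. The claim follows from $LD\le1/(8\beta)$. ∎

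**Theorem 2:** Let Assumptions 1–5 hold and let $T\ge4\Delta$. The matrix version has the following guarantees for every agent $j$.

1. With rule (a) and $\lambda=\beta L^2$, we have $R_j\le100n\Delta d\beta^{-1}\log(1+T)$ against an adaptive adversary.
2. With rule (b) and $\lambda=\beta L^2$, the same bound holds for $\mathbb ER_j$ against an oblivious adversary.
3. Suppose that, for some $0<\nu\le1$ and $Q>0$, all losses satisfy
$$\|\nabla f(x)-\nabla f(y)\|\le Q\|x-y\|^\nu\qquad(x,y\in\mathcal X). \tag{9}$$
Put $\ell_T=T^{\frac{1-\nu}{3+\nu}}(\log T)^{\frac{1+\nu}{3+\nu}}$. With rule (c) and $\lambda=\beta L^2+\ell_T$, we have $R_j=O(\ell_T+\log T)$ against an adaptive adversary, with a constant independent of $T$.

*Proof:* Fix $u\in\mathcal X$, and consider $f=f_{t,i}$ with $t$ in block $b$ of agent $i$. Since $U\le M/2$, we have $x_j(t)\in\{x_b,x'\}$. Put $p=x'-x_b$ and

$$\psi(g)=\phi(g^\top(x_b-u))+3|g^\top p|.$$

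Let $\bar\psi_{t,i}$ be the mean of $\psi$ over the gradients that agent $i$ observes in round $t$. The mean of $\bar\psi_{t,i}$ over the $nM$ pairs of block $b$ is at most

$$v_b^\top(x_b-u)-\tfrac\beta2\|x_b-u\|_{A_b}^2+3\|p_{b-1}\|_{A_b}+3\|p_b\|_{A_b}.$$

Under each of the three rules, (4) and (5) therefore give

$$\sum_{t,i}\bar\psi_{t,i}\le nM\big(\tfrac\lambda2D^2+12\Omega\big). \tag{10}$$

Let $g=\nabla f(x_b)$ and $g'=\nabla f(x')$. Convexity gives $g^\top p\le f(x')-f(x_b)\le g'^\top p$. Hence

$$f(x_j(t))\le\tfrac12\big(f(x_b)+f(x')\big)+\tfrac12\big(|g^\top p|+|g'^\top p|\big).$$

Apply Lemma 1 at $x_b$ and at $x'$, and use $\phi(g'^\top(x'-u))\le\phi(g'^\top(x_b-u))+2|g'^\top p|$. This yields

$$f(x_j(t))-f(u)\le\tfrac12\big(\psi(g)+\psi(g')\big). \tag{11}$$

Under rule (a), the right side is $\bar\psi_{t,i}$. Adding the start-up cost $5n\Delta LD$ to (10) proves statement 1.

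Under rule (b), the losses and the best comparator $u$ are fixed in advance. The points $x_b$ and $x'$ depend only on coins of blocks with smaller index. The right side of (11) is thus the conditional expectation of $\bar\psi_{t,i}$ given those coins. Taking expectations in (10) proves statement 2.

Under rule (c), Lemma 1 and (9) give

$$f(x_j(t))-f(u)\le\psi(g)+Q\|x_j(t)-x_i(t)\|^{1+\nu}.$$

By (8), (5) and Hölder's inequality, the last terms sum to at most

$$nQU\,N^{(1-\nu)/2}(\Omega/\lambda)^{(1+\nu)/2}=O(\ell_T).$$

Together with (10), this proves statement 3. ∎

**Remark 2:** Inequality (11) explains the use of the second query. Any difference between the losses of two agents' decisions now appears in an observed gradient, and so enters the Newton matrix. The next theorem shows that a single query lets the adversary hide this difference.

### C. OPTIMALITY OF THE ALGORITHM

**Theorem 3:** Let $(G,\mathcal W)$ have $U\ge1$, and let $\mathcal X=[-r,r]^d$ with $r=D/(2\sqrt d)$. Suppose that

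$$0<\kappa\le\tfrac14\min\Big\{L,\frac1{\alpha D}\Big\},\qquad T\ge\frac{5000\,Ud^2}{(\alpha\kappa D)^2}.$$

Put $\Gamma=(U^2\kappa^2D^2dT/\alpha)^{1/3}$ and $\eta=\Gamma/(1100\kappa T)$. For every one-query algorithm there are an agent $j$ and an adaptive adversary obeying Assumptions 1–5 such that

$$\mathbb ER_j\ge n\Gamma/4400.$$

This adversary keeps every link present at all times, with a constant delay. For each $\nu\in(0,1]$, its losses satisfy (9) with $Q=2\kappa\eta^{-\nu}+16\alpha\kappa^2D^{1-\nu}$.

*Proof:*

**Step 1: Two executions.** Take a shift $\sigma$ with $\max\sigma-\min\sigma=U$. Negating a shift or adding a constant to it gives another shift. We may therefore assume that $0\le\sigma_i\le U$ for all $i$, that $\sigma_j=0$ for some $j$, and that

$$S=\{i:\sigma_i\ge U/2\}$$

has at least $n/2$ elements. Let $\delta,\delta'$ be as in (1).

In execution I, all agents are switched on in round $1-U$ and the delays are $\delta$. In execution II, agent $i$ is switched on in round $1-U+\sigma_i$ and the delays are $\delta'$.

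By *time $t$ of agent $i$* we mean round $t$ in execution I and round $t+\sigma_i$ in execution II. Its clock then shows the same value in both executions. By (1), a message sent on $(i,l)$ at time $t$ of agent $i$ arrives at time $t+\delta_{il}$ of agent $l$ in both executions.

**Step 2: Parameters.** Put

$$a=\frac{\alpha\kappa UD}{17\sqrt d},\qquad N=\Big\lfloor\Big(\frac T{6da}\Big)^{2/3}\Big\rfloor,\qquad m=\lceil a\sqrt N\rceil,\qquad\varepsilon=\frac{\kappa U}{68m}.$$

The hypotheses give $(T/(6da))^{2/3}\ge2(U/a)^2\ge2$. Hence

$$N\ge\tfrac12\big(T/(6da)\big)^{2/3},\qquad U\le a\sqrt N\le m\le2a\sqrt N. \tag{12}$$

It follows that $\varepsilon\le\kappa$ and

$$d(N+1)m+U\le3dNm\le T. \tag{13}$$

Note also that $\varepsilon mr=a/(8\alpha)$.

**Step 3: The losses.** Divide the times $1,\dots,d(N+1)m$ into consecutive intervals $J_{c,b}$ of length $m$, ordered lexicographically by $c\in\{1,\dots,d\}$ and $b\in\{0,\dots,N\}$. Let $\xi_{c,0}=0$, and let the other $\xi_{c,b}$ be independent uniform signs. Independently, let each $\zeta_c$ equal $1$ with probability $3/4$ and $-1$ otherwise. With $\operatorname{sgn}0=1$, define

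$$\chi_c=\operatorname{sgn}\sum_b\xi_{c,b},\qquad\vartheta_c=\zeta_c\chi_c,\qquad u=r\vartheta\in\mathcal X.$$

Let $h$ be the convex function with $h(0)=0$ and $h'(z)=\min\{1,z_+/\eta\}$. It satisfies $(z-\eta/2)_+\le h(z)\le z_+$.

If agent $i\in S$ queries $q$ at its time $t\in J_{c,b}$, its loss is

$$f(x)=-\frac1\alpha\log W(x),\qquad W(x)=1+\alpha\varepsilon\xi_{c,b}\,x^{(c)}-\alpha\kappa\,h\big(\vartheta_c(q^{(c)}-x^{(c)})\big),$$

where $x^{(c)}$ is the $c$th coordinate. All other losses are zero. By (13), the nonzero losses fall in rounds $1,\dots,T$ in both executions.

The function $W$ is concave and differentiable, with $W\ge1/2$ and $\|\nabla W\|\le2\alpha\kappa$ on $\mathcal X$. Thus $f$ is $\alpha$-exp-concave and $\|\nabla f\|\le4\kappa\le L$. From $\nabla f=-\nabla W/(\alpha W)$ we also get

$$\|\nabla f(x)-\nabla f(y)\|\le2\kappa\min\{1,\|x-y\|/\eta\}+16\alpha\kappa^2\|x-y\|,$$

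which gives the stated Hölder constant.

The term containing $h$ vanishes at $u$, because $\vartheta_cq^{(c)}\le r$. Using $-z\le-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, we obtain

$$f(x)-f(u)\ge\varepsilon\xi_{c,b}(r\vartheta_c-x^{(c)})-\alpha\varepsilon^2r^2\xi_{c,b}^2+\kappa\big(\vartheta_c(q^{(c)}-x^{(c)})\big)_+-\frac{\kappa\eta}2. \tag{14}$$

**Step 4: What the agents observe.** Since $h(0)=h'(0)=0$, the value and gradient of $f$ at $q$ do not involve $\vartheta$. Use the same random bits for the algorithm in both executions. By Step 1 and induction on time, each agent makes the same decision and query at its time $t$ in both executions. These are functions of the random bits and of the signs $\xi_{c,b}$ of intervals beginning before $t$. In particular, they do not depend on $\zeta$.

Fix $i\in S$ and a coordinate $c$, and put $k=\sigma_i\in[U/2,U]$. Let $x(t)$ be coordinate $c$ of the decision of agent $j$ at its time $t$. Let $q(t)$ be coordinate $c$ of the query of agent $i$ at its time $t$.

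In $R_j$, the loss that agent $i$ receives at its time $t\in J_{c,b}$ is evaluated at $x(t)$ in execution I and at $x(t+k)$ in execution II. Put

$$\pi(t)=\tfrac12\big(|x(t)-q(t)|+|x(t+k)-q(t)|\big),\qquad P=\sum_{b=0}^N\sum_{t\in J_{c,b}}\pi(t).$$

Given $\xi$ and the random bits, $\vartheta_c$ has mean $\chi_c/2$ and takes each sign with probability at least $1/4$. The average of (14) over $\zeta$ and the two executions is therefore at least

$$\varepsilon\xi_{c,b}\Big(\frac{r\chi_c}2-q(t)\Big)-\alpha\varepsilon^2r^2\xi_{c,b}^2+\Big(\frac\kappa4-\varepsilon\Big)\pi(t)-\frac{\kappa\eta}2. \tag{15}$$

**Step 5: Reacting to a sign does not pay.** For $t\in J_{c,b}$ with $b\ge1$, let $t^-$ be the first of $t-k,t-2k,\dots$ that precedes $J_{c,b}$. It lies in $J_{c,b-1}$, since $k\le m$. By Step 4, $\mathbb E[\xi_{c,b}\,q(t^-)]=0$.

Summing the inequality $|q(s)-q(s-k)|\le|q(s)-x(s)|+|x(s)-q(s-k)|$ over $s=t,t-k,\dots,t^-+k$ gives

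$$|q(t)-q(t^-)|\le2\sum_{\substack{s\in J_{c,b-1}\cup J_{c,b}\\ s\equiv t\ (\mathrm{mod}\ k)}}\pi(s).$$

A residue class modulo $k$ has at most $\lceil m/k\rceil\le4m/U$ elements in $J_{c,b}$. Each $s$ lies in at most two of the sets $J_{c,b-1}\cup J_{c,b}$. Consequently,

$$\mathbb E\sum_{b=1}^N\sum_{t\in J_{c,b}}\xi_{c,b}\,q(t)\le\frac{16m}U\,\mathbb EP.$$

Now sum (15) over all times belonging to coordinate $c$ and take expectations. The total coefficient of $\mathbb EP$ is at least $\kappa/4-17\varepsilon m/U=0$, so that term may be dropped.

**Step 6: The remaining terms.** For $Z=\sum_b\xi_{c,b}$ we have $\mathbb EZ^2=N$ and $\mathbb EZ^4\le3N^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{N/3}\ge\sqrt N/2$. The pair $(i,c)$ thus contributes at least

$$\frac{\varepsilon mr\sqrt N}4-\frac{\alpha(\varepsilon mr)^2N}m-\frac{\kappa\eta(N+1)m}2\ \ge\ \frac{a\sqrt N}{64\alpha}-\frac{\kappa\eta(N+1)m}2,$$

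where we used $\varepsilon mr=a/(8\alpha)$ and $m\ge a\sqrt N$. By (12),

$$\frac{da\sqrt N}{64\alpha}\ge\frac{\Gamma}{64\sqrt2\,(6\cdot17^2)^{1/3}}\ge\frac\Gamma{1100}.$$

After summing over $c$, each $i\in S$ contributes at least $\Gamma/1100-\kappa\eta T/2=\Gamma/2200$.

Since $|S|\ge n/2$, the expected regret of agent $j$ against $u$, averaged over the two executions, is at least $n\Gamma/4400$. Some choice of the execution and of $(\xi,\zeta)$ achieves at least this average. ∎

**Remark 3:** Between the executions of Step 1, the difference of some two corrected clocks changes by $U$. No procedure can therefore guarantee a clock error below $U/2$, while Lemma 2 achieves $U$.

We can now state the main result. Fix $G,B,\mathcal W,d,D,L,\alpha$, and define

$$\mathcal R_T=\sup_{\mathcal X}\ \inf_{\text{one-query algorithms}}\ \sup_{\text{adaptive adversaries}}\ \max_j\ \mathbb ER_j,$$

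subject to Assumptions 1–5. Let $\mathcal R_T^\nu$ be the same quantity when the losses must also satisfy (9) with a fixed $Q>0$.

**Theorem 4:** For every strongly connected $G$, every $B$ and every finite nonempty delay set $\mathcal W$, the following statements hold as $T\to\infty$.

1. If $U=0$, then $\mathcal R_T=O(\log T)$. If $U\ge1$, then $\mathcal R_T=\Theta(T^{1/3})$.
2. If $U\ge1$ and $\alpha LD\le1$, then for all sufficiently large $T$,
$$\frac n{12000}\Big(\frac{U^2L^2D^2dT}\alpha\Big)^{1/3}\le\mathcal R_T\le7n\Big(\frac{U^2L^2D^2dT}\alpha\Big)^{1/3}.$$
3. If $U\ge1$ and $0<\nu<1$, there are $c,C>0$, independent of $T$, such that
$$c\,T^{\frac{1-\nu}{3+\nu}}\le\mathcal R_T^\nu\le C\,T^{\frac{1-\nu}{3+\nu}}(\log T)^{\frac{1+\nu}{3+\nu}}.$$
For every $U$, we have $\mathcal R_T^1=O(\log T)$.

*Proof:* Statement 1 follows from Theorems 1 and 3. For statement 2, use $1/\beta\le8/\alpha$ in Theorem 1 and $\kappa=L/4$ in Theorem 3.

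The upper bounds in statement 3 are given by Theorem 2. For the lower bound, take $\kappa=\kappa_0T^{-2\nu/(3+\nu)}$ in Theorem 3. The number $\eta$ is a constant multiple of $\kappa^{-1/3}T^{-2/3}$, so $\kappa\eta^{-\nu}$ is a constant multiple of $\kappa_0^{1+\nu/3}$. For small $\kappa_0$ the losses therefore satisfy (9) with the given $Q$. The hypotheses of Theorem 3 hold for large $T$, because $4\nu/(3+\nu)<1$. Finally, $\Gamma$ is a constant multiple of $T^{(1-\nu)/(3+\nu)}$. ∎

**Remark 4:** The upper bounds in Theorem 4 use deterministic algorithms. The theorem therefore also holds for deterministic algorithms against an oblivious adversary. By Theorem 2, its lower bounds cannot be extended to two queries, or to randomized queries against an oblivious adversary.

## IV. EXAMPLES

**Example 1 (computing $U$):** Suppose the delay of each link $e$ varies freely in an integer interval of width $w_e$. Then $\sigma$ is a shift exactly when $|\sigma_l-\sigma_i|\le w_{il}$ on every link. Distance functions are such vectors, so $U$ is the diameter of $G$ with directions ignored and lengths $w_e$. This diameter is familiar from clock synchronization [18].

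If instead all links are bidirectional, with unknown constant delays that agree in the two directions, then (1) forces $\sigma$ to be constant. Hence $U=0$, and the regret is logarithmic for any fixed bound on the delays.

In contrast, take two agents with $\mathcal W=\{(1,2),(2,1)\}$. They know that a round trip takes three rounds, but not which direction is slower. Here $U=1$, and this one missing bit raises $\mathcal R_T$ from $O(\log T)$ to $\Theta(T^{1/3})$.

**Example 2 (joint connectivity):** As in [6], suppose only that the union of any $B$ consecutive graphs is strongly connected. Let the delays vary in $\{1,\dots,w+1\}$. The upper bounds use the network only through Lemma 2, whose conclusions we now verify.

Flooding informs a new agent every $B+w$ rounds, so we may take $\Delta=(n-1)(B+w)$. Agent 1 waits until it has heard from all agents, directly or indirectly, and announces a start $2\Delta$ rounds later. On first receiving the announcement, an agent sets its clock to the sender's stamp plus one. Each hop makes the clock late by at most $w$. Lemma 2 thus holds with $(n-1)w$ in place of $U$.

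The directed ring belongs to this class and has $U=\lfloor n/2\rfloor w$. For $w\ge1$, $\alpha LD\le1$ and large $T$, the one-query minimax regret over the class, against an adaptive adversary, is therefore

$$\Theta\Big(n^{5/3}\big(w^2L^2D^2dT/\alpha\big)^{1/3}\Big).$$

With $w=0$, or with two queries, the regret is $O(n^2(B+w)d\beta^{-1}\log T)$.

**Example 3 (private Newton matrices):** The algorithm of [6] averages the decisions and then takes a projected step with a matrix built from the agent's own gradients. Take two agents with all weights $1/2$ and $\mathcal X=[0,1]$. Let the losses be $f_{t,1}(x)=\frac12(x+10)^2$ and $f_{t,2}(x)=\frac12(x-2)^2$, whose sum is minimized at $0$.

For large $t$, agent 1 steps left from the average $\bar x(t)$ by at most $\frac2\beta\cdot\frac{11}{100t}$. Agent 2 steps right by at least $\frac2\beta\cdot\frac1{5t}$ before projection, and both steps are $O(1/t)$. Whenever $\bar x(t)\le1/2$ and $t$ is large, the average thus rises by at least $0.09/(\beta t)$.

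It follows that $\liminf\bar x(t)\ge1/2$, and the regret is linear under both our definition and that of [6]. The gap in that paper is its equation (16), which interchanges the matrices of different agents. Algorithm 1 avoids this by using one common matrix.

## V. CONCLUSION

With one gradient per round and an adaptive adversary, distributed exp-concave optimization has logarithmic regret exactly on those networks of our model whose clocks can be synchronized without error. On all the others the minimax regret is $\Theta(T^{1/3})$, and for $\alpha LD\le1$ its leading coefficient depends on the network only through $nU^{2/3}$, up to absolute constants. A second gradient evaluation, or Lipschitz continuity of the gradients, restores the logarithmic rate.

Three questions remain open: the exact leading constant, the logarithmic factor for Hölder gradients, and the rate against an oblivious adversary when a randomized agent must query its own decision.
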